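# Margin Theory of Dual Recovery after Randomized Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-sparse regularized randomized reduction (DSRR) trains a classifier on randomly reduced features and rebuilds a model in the original space from the dual variables. Existing theory bounds the Euclidean error of this model. We ask how large the reduced dimension $m$ must be for the model to *classify correctly*. For $n$ examples with margin $\gamma$, the answer separates reductions that the existing theory treats alike. For Gaussian projection it is $\Theta(\gamma^{-2}\log n)$, with no assumption on rank, sparsity or restricted eigenvalues. For the randomized Hadamard transform, and for hashing and sampling on flat data, it is $\tilde\Theta(\gamma^{-4})$. This lower bound holds for every value of the sparse regularizer, even when the optimal dual solution has one nonzero entry. Replacing the sparse regularizer by entropy lowers the requirement to $\tilde O(\gamma^{-3})$ for every Johnson–Lindenstrauss map. No rule that sees only the reduced data achieves a smaller exponent for all such maps.

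## 1. Introduction

A common way to train a linear classifier on very high-dimensional data is to compress the features with a random linear map. The resulting weights live in the compressed space, whereas feature selection, interpretation and warm starts call for weights in the original space. *Dual recovery* (Zhang et al., 2013) obtains them by combining the original examples with the dual variables of the reduced problem. Yang, Zhang, Jin and Zhu (2015) added an $\ell_1$ penalty to the reduced dual. They analyzed the resulting method, DSRR, for random projection, the Hadamard transform, hashing and sampling, using only the Johnson–Lindenstrauss (JL) property of these maps.

Two kinds of guarantee are known. The first says that the *reduced* data keep their margin, for which $m=O(\gamma^{-2}\log n)$ suffices (Balcan et al., 2006; see also Paul et al., 2014). The second says that the *recovered* model is close to the optimal one in Euclidean norm (Zhang et al., 2013; Yang et al., 2015; Pilanci & Wainwright, 2015; Wang et al., 2017; Lacotte & Pilanci, 2022). Neither determines when the recovered model is a good classifier. We will see that both can hold to within one percent while that model misclassifies almost the whole training set.

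**Contributions.** We determine the dimension beyond which the recovered model has margin at least $\gamma/2$ on the original data.

| Reduction | Recovery | Worst-case dimension |
|---|---|---|
| Gaussian projection | DSRR | $\Theta(\gamma^{-2}\log n)$ |
| Hadamard; hashing or sampling on flat data | DSRR | $\tilde\Theta(\gamma^{-4})$ |
| Arbitrary JL map | Best rule using only the reduced data | $\tilde\Theta(\gamma^{-3})$ |

The last rate is attained by an entropy regularizer. For Gaussian projection we also bound the test error for every nonnegative convex loss, without separability.

**Novelties.** The Euclidean bounds above give a relative error of order $\sqrt{k/m}$, where $k$ is a rank, an effective dimension, a squared Gaussian width or a multiple of the dual sparsity. Controlling signs in this way takes $m\gtrsim k/\gamma^2$. Our Gaussian bound replaces $k$ by $\log n$ on every data set. Cortes et al. (2010) bound predictions after training on an approximate kernel matrix, but need that matrix to be accurate in spectral norm.

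The closest separation between sketches is due to Price et al. (2017), who study the error in a fixed direction for unconstrained least squares. They show that a single collision can spoil hashing, and they group the Hadamard transform with Gaussian projection. Our hashing bound comes from many light collisions, and in our problem the Hadamard transform is as bad as hashing. The mechanism is a direction-dependent form of the inversion bias studied by Dereziński et al. (2021). Clarkson et al. (2012) find a large-margin classifier from $\tilde O(\gamma^{-2})$ sampled features, but they sample adaptively, whereas here the data are reduced once.

## 2. Preliminaries

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, be the examples, with $n\ge3$ and $\|x_i\|\le1$. Unmarked vector norms are Euclidean. Put $z_i=y_ix_i$ and $Z=(z_1,\dots,z_n)$. Given $A\in\mathbb R^{m\times d}$, a convex loss $\ell:\mathbb R\to[0,\infty)$, $\lambda>0$ and $\tau\ge0$, DSRR computes

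$$\tilde\beta\in\arg\max_\beta\ -\frac1n\sum_i\ell^*(-\beta_i)-\frac{\|AZ\beta\|^2}{2\lambda n^2}-\frac\tau n\|\beta\|_1 .$$

The *recovered model* is $\tilde w=Z\tilde\beta/(\lambda n)$ and the *reduced model* is $\tilde u=A\tilde w$.

The function $\ell^*+\tau|\cdot|$ is the conjugate of $\ell_\tau(t)=\min_{|s|\le\tau}\ell(t+s)$, which satisfies $0\le\ell_\tau\le\ell$. With $F(w)=\frac1n\sum_i\ell_\tau(z_i^\top w)$, optimality of $\tilde\beta$ therefore gives

$$-\lambda\tilde w\in\partial F(A^\top\tilde u).\tag{1}$$

For separable data we use the geometric form of the SVM (Bennett & Bredensteiner, 2000). Let $\Delta_n$ be the probability simplex and $K=Z\Delta_n$. Let $p_*$ be the point of $K$ of least norm, and put $\gamma=\|p_*\|>0$. Then $p^\top p_*\ge\gamma^2$ on $K$, and $p_*$ maximizes

$$\operatorname{mar}(w)=\min_i z_i^\top w/\|w\|.$$

The reduced margin is $\hat\gamma=\min_{p\in K}\|Ap\|$. We write $\hat p$ for a minimizer. Every statement about $\hat p$ holds for all minimizers.

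**Lemma 1.** *Take the hinge loss and $0\le\tau<1$. Suppose some minimizer $\alpha\in\Delta_n$ of $\|AZ\alpha\|$ satisfies $\lambda n\|\alpha\|_\infty\le\hat\gamma^2$, as is automatic when $\lambda\le\hat\gamma^2/n$. Then every DSRR solution has the form $\tilde w=(1-\tau)\hat p/\hat\gamma^2$, and $\langle Az_i,\tilde u\rangle\ge1-\tau$ for all $i$.*

*Proof.* The problem is to maximize $(1-\tau)\mathbf 1^\top\beta-\|AZ\beta\|^2/(2\lambda n)$ over $[0,1]^n$. Drop the upper bounds and write $\beta=r\alpha$ with $\alpha\in\Delta_n$. The maximizers are those with $\|AZ\alpha\|=\hat\gamma$ and $r=(1-\tau)\lambda n/\hat\gamma^2$. One of them lies in $[0,1]^n$, so every constrained maximizer has this form. Finally, $\langle Az_i,A\hat p\rangle\ge\hat\gamma^2$ by optimality of $\hat p$. ∎

Thus $\tau$ only rescales the model in the hard-margin regime, and results about $\hat p$ hold for all $\tau\in[0,1)$ at once.

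We consider the following reductions.

- *Gaussian projection* has independent $N(0,1/m)$ entries.
- *Sampling* is $\sqrt{d/m}\,P$, where $P$ picks $m$ coordinates uniformly with replacement.
- The *Hadamard transform* is $\sqrt{d/m}\,PHD$, with $H$ the orthogonal Walsh–Hadamard matrix and $D$ a diagonal matrix of random signs.
- *Hashing* maps $e_j$ to $\xi_je_{h(j)}$, with independent uniform signs $\xi_j$ and buckets $h(j)$.

**Assumption A.** For each fixed $x$, with probability at least $1-\delta$, we have $\big|\|Ax\|^2-\|x\|^2\big|\le\epsilon_{A,\delta}\|x\|^2$.

We recall the known rates in the range $\epsilon_{A,\delta}\le1$ (Yang et al., 2015, Lemmas 1–4). Sub-Gaussian projection has $\epsilon_{A,\delta}=O(\sqrt{\log(2/\delta)/m})$. The Hadamard transform loses a factor $\sqrt{\log(d/\delta)}$. Hashing and sampling attain the first rate on *flat* vectors. This means $\|x\|_\infty/\|x\|\le m^{-1/4}/\operatorname{polylog}(m/\delta)$ for hashing, and $\|x\|_\infty/\|x\|=O(d^{-1/2})$ for sampling.

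By polarization, Assumption A preserves all inner products among $N$ fixed vectors of the unit ball to within $\epsilon_{A,\delta/(2N^2)}$, with probability $1-\delta$.

## 3. The Recovered Classifier and its Guarantee

We first treat Gaussian projection. A confident prediction of the reduced model is almost never reversed by recovery.

**Theorem 1.** *Let $A$ be Gaussian. For every data set, convex loss $\ell\ge0$, $\lambda>0$, $\tau\ge0$, $\rho>0$ and fixed $x$ with $\|x\|\le1$,*

$$\Pr\big(\langle Ax,\tilde u\rangle\ge\rho\ \text{ and }\ x^\top\tilde w\le0\big)\le\exp\left(-\frac{m\lambda\rho^2}{4\max_{|t|\le\rho}\ell(t)}\right).$$

**Remark 1:** Apply this to $yx$ and average over any test distribution on the unit ball. For the hinge loss and $\rho\le1$, the expected error of $\tilde w$ is at most the expected $\rho$-margin error of $\tilde u$ plus $e^{-m\lambda\rho^2/8}$.

**Theorem 2.** *Let $A$ be Gaussian and $\epsilon=C\sqrt{\log(2n/\delta)/m}$, where $C$ is an absolute constant. If $\epsilon<\gamma/6$, then with probability at least $1-\delta$,*

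$$\hat\gamma\ge\gamma-\epsilon\qquad\text{and}\qquad\operatorname{mar}(\hat p)\ge\gamma-6\epsilon .$$

**Remark 2:** Both proofs are in Section 4.1, where we also show that the order $\gamma^{-2}\log n$ is necessary.

For a general map, an elementary argument loses a factor $1/\gamma$.

**Theorem 3.** *If $|\langle Az_i,Az_j\rangle-z_i^\top z_j|\le\epsilon$ for all $i,j$, then $\operatorname{mar}(\hat p)\ge\gamma-2\epsilon/\gamma$.*

**Remark 3:** The proof is in Appendix C. It follows that $m=\tilde O(\gamma^{-4})$ suffices for the Hadamard transform, and that $m=O(\gamma^{-4}\log n)$ suffices for sampling or hashing of flat examples. For sampling, use Hoeffding's inequality. For hashing, let $v=z_i\pm z_j$ and let $v'$ be a flat vector of norm 2 on fresh coordinates. Apply the JL bound to $v+v'$, $v-v'$ and $v'$, and use the parallelogram law.

The loss is real for all three methods. From now on $o(1)$ refers to $\gamma\to0$, uniformly in the other parameters, and "w.h.p." means with probability $1-o(1)$.

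**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Suppose*

$$\gamma^{-20}\le n\le e^{1/\gamma},\qquad \gamma^{-2}\log n\le m\le c_0\gamma^{-4}\log n .$$

*For each of the Hadamard transform, sampling and hashing, there are $n$ examples in the unit ball with margin $\gamma$ and a 1-sparse optimal dual solution such that w.h.p.:*

1. *$\hat\gamma\ge0.99\gamma$ and $\|\hat p-p_*\|\le0.01\|p_*\|$;*
2. *$\hat p$ misclassifies a fraction $1-O(\gamma)$ of the examples.*

*The ratio $\|x_i\|_\infty/\|x_i\|$ is at most $2/\sqrt d$ for sampling, and is $O((\gamma m)^{-1/2})$ for hashing.*

**Remark 4:** The proof is in Appendices A and B. The hashing instance is flat in the sense of Section 2 when, for example, $n$ is polynomial in $1/\gamma$ and $m\ge\gamma^{-3}$.

The failure does not depend on taking $\lambda$ as small as $\gamma^2/n$. Where Theorem 1 asks for $m\gg1/\lambda$, hashing needs order $1/\lambda^2$.

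**Theorem 5.** *Take the hinge loss with $\lambda=\gamma^2/4$. Let $\lambda^{-1}\log(1/\lambda)\le m\le c\lambda^{-2}$, where $c>0$ is a small absolute constant. There is a data set of margin $\gamma$ for which, under hashing, the following holds w.h.p. for all $\tau\in[0,1)$. The reduced model has $\langle Az_i,\tilde u\rangle\ge1-\tau$ for every $i$, but $\tilde w$ misclassifies at least a fraction $1/2-o(1)$ of the examples.*

A different regularizer does help. Since weight vectors in $\Delta_n$ all have the same $\ell_1$ norm, we penalize their negative entropy instead:

$$\hat\alpha=\arg\min_{\alpha\in\Delta_n}\ \tfrac12\|AZ\alpha\|^2+\mu\sum_i\alpha_i\log\alpha_i .\tag{2}$$

Entropy smoothing is standard in optimization and boosting (Nesterov, 2005; Warmuth et al., 2008). Here it stops the dual variables from adapting to the errors of the reduction.

**Theorem 6.** *Let $A$ satisfy Assumption A, let $\epsilon=\epsilon_{A,\delta/(8n^2)}$, and let $0<\mu\le\gamma^2/\log n$. With probability at least $1-\delta$,*

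$$\operatorname{mar}(Z\hat\alpha)\ge\gamma-\frac{\mu\log n}{\gamma}-4\epsilon-\frac{4\epsilon^2}{\mu}.$$

*In particular, the margin is at least $\gamma/2$ if $\mu=\gamma^2/(4\log n)$ and $\epsilon\le\gamma^{3/2}/(32\sqrt{\log n})$.*

**Remark 5:** The proof is in Appendix C. At the sub-Gaussian JL rate, $m=O(\gamma^{-3}\log^2n)$ suffices. For the Hadamard transform, (2) improves on DSRR by a factor $\tilde\Omega(1/\gamma)$.

Finally, the exponent 3 is the limit of Assumption A. A *recovery rule* is any measurable, possibly randomized, map from $AZ$ to a vector $\alpha\in\mathbb R^n$. Its model is $Z\alpha$. The rule may know $\gamma$ and the distribution of $A$, but it does not see the realized matrix.

**Theorem 7.** *Let $\gamma$ be sufficiently small, $d\ge\gamma^{-2}$, and $\gamma^{-2}\le m\le10^{-5}\gamma^{-3}$. There is a random $m\times d$ matrix satisfying Assumption A with $\epsilon_{A,\delta}=O(\sqrt{\log(2/\delta)/m})$ whenever $\log(2/\delta)\le m$, for which the following holds. For every recovery rule there are at most $\gamma^{-2}$ examples in the unit ball, with margin at least $\gamma/2$, that the rule's model fails to separate with probability at least $1/5$.*

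The proof is in Appendix D.

## 4. Analysis

### 4.1. Gaussian projection

The JL property cannot be applied to $\tilde w$, which depends on $A$. We instead solve a problem from which one direction $x$ has been removed. Its solution is independent of $Ax$, and convexity tells us on which side of $x^\perp$ the true solution lies. Conditioning on all but one direction of a Gaussian design is familiar from debiasing (Bellec & Zhang, 2023). Because we need only a sign, no stability estimate is required.

*Proof of Theorem 1.* Normalizing $x$ enlarges the event, so assume $\|x\|=1$. Write $A=A_0+\xi x^\top$ with $\xi=Ax$. Then $\xi\sim N(0,I/m)$ is independent of $A_0$. Fix $T>\rho$, and let $(u_0,s_0)$ minimize

$$\Psi(u,s)=F(A_0^\top u+sx)+\tfrac\lambda2\|u\|^2\qquad\text{over }u\in\mathbb R^m,\ \rho\le s\le T.$$

The vector $u_0$ is unique and depends only on $A_0$. Comparison with $(0,\rho)$ gives $\|u_0\|^2\le U^2:=\frac2\lambda\max_{|t|\le\rho}\ell(t)$.

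Put $\tilde s=\xi^\top\tilde u$ and $t=x^\top\tilde w$, so that $A^\top\tilde u=A_0^\top\tilde u+\tilde sx$ and $A_0\tilde w=\tilde u-t\xi$. The subgradient inequality from (1) gives, for all $(u,s)$,

$$\Psi(u,s)\ge\Psi(\tilde u,\tilde s)+\lambda t(\xi^\top u-s)+\tfrac\lambda2\|u-\tilde u\|^2 .$$

Suppose $\rho\le\tilde s\le T$ and $t\le0$. Then $\Psi(u_0,s_0)\le\Psi(\tilde u,\tilde s)$, so

$$t(\xi^\top u_0-s_0)+\tfrac12\|u_0-\tilde u\|^2\le0 .$$

If $t<0$, this gives $\xi^\top u_0\ge s_0\ge\rho$. If $t=0$, it gives $u_0=\tilde u$, and again $\xi^\top u_0\ge\rho$. Given $A_0$, the event $\xi^\top u_0\ge\rho$ has probability at most $e^{-m\rho^2/(2U^2)}$. Let $T\to\infty$. ∎

*Proof of Theorem 2.* We use the matrix deviation inequality (Liaw et al., 2017). For a subset $K$ of the unit ball and a standard Gaussian vector $g$, with probability at least $1-2e^{-r^2}$,

$$\sup_{p\in K}\big|\|Ap\|-\|p\|\big|\le \frac{C'}{\sqrt m}\Big(\mathbb E\sup_{p\in K}g^\top p+r\Big).$$

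Here the expectation is at most $\sqrt{2\log n}$, so the left side is at most $\epsilon$ with probability $1-\delta/2$. On this event,

$$\hat\gamma\ge\gamma-\epsilon,\qquad\|Ap_*\|\le\gamma+\epsilon,\qquad\|\hat p\|\le\gamma+2\epsilon .$$

Put $\eta=1-4\epsilon/\gamma$ and $v_i=z_i-\eta p_*$. Since $z_i^\top p_*\ge\gamma^2$ and $\|z_i\|\ge\gamma$, we have $\|v_i\|\le1$ and $v_i^\top z_i>0$. We claim that $v_i^\top\hat p>0$ for all $i$. This is immediate if the slice $K_i=K\cap v_i^\perp$ is empty.

Otherwise let $u_i=Ap_i$, with $p_i\in K_i$, be the point of least norm in $AK_i$. It is independent of $Av_i$. Hence, with probability $1-\delta/2$, we have $\langle Av_i,u_i\rangle\le\epsilon\|u_i\|$ for all $i$. Since $\|u_i\|\ge\hat\gamma$,

$$\langle Az_i,u_i\rangle\le\big(\epsilon+\eta(\gamma+\epsilon)\big)\|u_i\|\le(\gamma-2\epsilon)\|u_i\|<\|u_i\|^2 .$$

A short step from $p_i$ toward $z_i$ therefore reaches a point $q\in K$ with $v_i^\top q>0$ and $\|Aq\|<\|u_i\|$. If $v_i^\top\hat p\le0$, the segment from $\hat p$ to $q$ meets $K_i$. The image of this segment lies in the open ball of radius $\|u_i\|$, which contradicts the definition of $u_i$. The claim follows.

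Thus $z_i^\top\hat p>\eta\,p_*^\top\hat p\ge\eta\gamma^2$, and

$$\operatorname{mar}(\hat p)\ge\frac{\gamma(\gamma-4\epsilon)}{\gamma+2\epsilon}\ge\gamma-6\epsilon.\qquad∎$$

*Necessity of $\gamma^{-2}\log n$.* Let $\gamma\le1/4$ and $m\ge k=\lfloor\log_5n\rfloor$. Let $a$ be a unit vector in $\mathbb R^{k+1}$. Take the examples $\gamma a+\nu/2$, where $\nu$ runs over a $\frac12$-net, of size at most $5^k$, of the unit sphere of $a^\perp$. Then $K$ contains the ball of radius $1/4$ about $\gamma a$ in $\gamma a+a^\perp$.

If $\hat p=\gamma(a+\theta)$ separates the data, then $\|\theta\|<4\gamma$, so $\hat p$ is in the relative interior of $K$. Writing $B$ for the restriction of $A$ to $a^\perp$, we get $B^\top Aa=-B^\top B\theta$. With probability $1-O(e^{-ck})$, the operator norm of $B$ is at most 3 and $\|B^\top Aa\|\ge\frac12\sqrt{k/m}$. Separation then forces $m>k/(72\gamma)^2$.

### 4.2. Hard instances for the fast reductions

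The instances for Theorem 4 share one form. Let $a,f$ be orthonormal. Let $q_1,\dots,q_M$ be orthogonal to both, with $\|q_j\|\le1/2$ and $M=O(\gamma n)$. The vectors $z_i$ are the point $\gamma a$, the $4M$ points $\gamma a\pm f/2\pm q_j$, and enough copies of $z_-=\gamma a-f/2$ to make $n$ in total. Then

$$K=\gamma a+[-\tfrac12,\tfrac12]f+\operatorname{conv}\{\pm q_j\},\qquad p_*=\gamma a .$$

Since $p_*$ is an example, there is a 1-sparse optimal dual solution. Moreover $z_-^\top\hat p=\gamma^2-t/2$, where $t=f^\top\hat p$. Part 2 of Theorem 4 therefore follows once we show

$$t>2\gamma^2.\tag{3}$$

The optimizer uses the images $Aq_j$ to cancel part of $A(\gamma a+tf)$. We arrange for this cancellation to favor one direction in the plane of $a$ and $f$.

**Randomized Hadamard Transform.** Sums and differences of two adjacent coordinates are mapped to disjoint sets of rows. The reduced problem splits into two regressions with a shared $\ell_1$ budget, and the whole budget goes to the one with the larger response.

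**Random Sampling.** The same instance works after rotation by $H$, which makes it flat.

**Random Hashing.** We take the $q_j$ in a $k$-dimensional subspace. Projecting out its image removes a fraction $k/m$ of the squared length of a flat vector on other coordinates. It removes a fraction $\frac43k/m$ from a suitable vector that is orthogonal to the subspace but shares its coordinates.

The factor $\log n$ comes from the following lemma. It uses the classical Riesz product; compare Giannopoulos and Hartzoulaki (2002) on hulls of random sign vectors.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_N$ be pairwise independent and uniform on $\{\pm1\}^k$, and let $x\in[-1,1]^k$. The weights $\pi_j=N^{-1}\prod_i(1+x_i\sigma_{ji})\ge0$ satisfy*

$$\mathbb E\Big(\sum_j\pi_j-1\Big)^2\le\frac{e^{\|x\|^2}}N,\qquad\mathbb E\Big\|\sum_j\pi_j\sigma_j-x\Big\|^2\le\frac{ke^{\|x\|^2}}N .$$

*Proof.* We have $\mathbb E\pi_j=1/N$, $\mathbb E\pi_j\sigma_j=x/N$ and $\mathbb E\pi_j^2=N^{-2}\prod_i(1+x_i^2)$. Variances add under pairwise independence. ∎

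## 5. Conclusions

Preserving the margin and recovering the model in Euclidean norm do not ensure that the recovered model classifies well. With Gaussian projection, a large recovered margin costs only the usual $O(\gamma^{-2}\log n)$ dimensions. With the three fast reductions, DSRR needs $\tilde\Theta(\gamma^{-4})$. Entropy regularization attains $\tilde O(\gamma^{-3})$, which is optimal under the JL property alone. These are worst-case results. We have not determined the exponent of DSRR for dense non-Gaussian projections, such as random sign matrices, where our only upper bound is Theorem 3.

## A. Proof of Theorem 4: Hadamard transform and sampling

**The instance.** Put $\epsilon=\sqrt{\log n/m}$ and $b=40\gamma^2/\epsilon$. For small $c_0$ we have $\gamma^2\le\epsilon\le\gamma$ and $b\le40\sqrt{c_0}\le1/2$. Choose $L$ with $\gamma n\le2^L<2\gamma n$. Index the $d=2^{L+1}$ coordinates by $\mathbb F_2^L\times\mathbb F_2$, and put $g_j^\pm=(e_{j,0}\pm e_{j,1})/\sqrt2$. With $(c_1,c_2)=(7,1)/\sqrt{50}$, let

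$$a=c_1g_0^++c_2g_0^-,\qquad f=c_2g_0^+-c_1g_0^- .$$

The vectors $q$ are the $b\,g_j^\pm$ with $j\ne0$.

Fix $D$ arbitrarily. If the $r$-th sampled row has index $(\omega_r,\chi_r)$, then

$$(Ag_j^\pm)_r=(2m)^{-1/2}(-1)^{\omega_r\cdot j}\big(D_{j,0}\pm(-1)^{\chi_r}D_{j,1}\big).$$

So $s_1=Ag_0^+$ and $s_2=Ag_0^-$ have complementary supports $I_1,I_2$, namely the two level sets of $\chi$. Each is constant on its support. Let $\Phi_i$ have columns $\big(\sqrt{2/m}\,(-1)^{\omega_r\cdot j}1_{r\in I_i}\big)_r$ for $j\neq0$. Up to sign and order, $Ag_j^+$ and $Ag_j^-$ are the $j$-th columns of $\Phi_1$ and $\Phi_2$.

The reduced problem is therefore to minimize $\|r_1\|^2+\|r_2\|^2$, where

$$r_i=p_is_i+\Phi_i\theta_i,\qquad p_1=\gamma c_1+tc_2,\qquad p_2=\gamma c_2-tc_1,$$

over $|t|\le1/2$ and $\|\theta_1\|_1+\|\theta_2\|_1\le b$.

**Three events.** The following hold w.h.p.

(E1) $\|s_i\|^2=2|I_i|/m=1+o(\gamma)$. This follows from Chebyshev's inequality, since $m^{-1/2}=o(\gamma)$.

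(E2) $\|\Phi_i^\top s_i\|_\infty\le3\epsilon$. Given $I_i$, each entry is $2/m$ times a sum of $|I_i|$ independent signs. On (E1), Hoeffding's inequality bounds its failure probability by $2n^{-2}$, and there are fewer than $n$ entries.

(E3) Some $\pi$ has $\|\pi\|_1\le2$ and $\|\Phi_1\pi-\epsilon s_1\|=o(\epsilon)$. Distinct nonzero $j$ are linearly independent in pairs over $\mathbb F_2$, so given $I_1$ the columns of $\Phi_1$ are pairwise independent. Apply Lemma 2 with $x=\pm\epsilon\mathbf 1\in\mathbb R^{I_1}$, for which $\|x\|^2\le0.6\log n$. The variance of $\|\pi\|_1$ and the mean of $\|\Phi_1\pi-\epsilon s_1\|^2$ are both $O(n^{-0.4}/\gamma)=O(\gamma^7)=o(\epsilon^2)$.

**Optimality in $t$.** Consider any minimizer, and put $\Lambda_i=s_i^\top\Phi_i\theta_i$. By (E2), $|\Lambda_i|\le3\epsilon\|\theta_i\|_1\le120\gamma^2$. Comparison with $p_*$ gives $\|r_i\|=O(\gamma)$. Since $s_i^\top r_i=p_i\|s_i\|^2+\Lambda_i$, we get $p_i=O(\gamma)$. Hence $t=c_2p_1-c_1p_2$ lies strictly inside $[-\frac12,\frac12]$.

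Stationarity in $t$ reads $c_2s_1^\top r_1=c_1s_2^\top r_2$. By (E1), this is

$$t=-c_2\Lambda_1+c_1\Lambda_2+o(\gamma^2).\tag{4}$$

So $t=O(\gamma^2)$, and both $p_i$ and $s_i^\top r_i$ equal $(c_i+o(1))\gamma$. By Cauchy–Schwarz, $\hat\gamma\ge(1-o(1))\gamma$.

**Optimality in $\theta$.** Let $\nu=\max_i\|\Phi_i^\top r_i\|_\infty$. By (E3),

$$\nu\ge\tfrac12r_1^\top\Phi_1\pi\ge(c_1/2-o(1))\,\epsilon\gamma>0 .$$

The first-order condition on the $\ell_1$ ball gives $\|\theta_1\|_1+\|\theta_2\|_1=b$ and $r_i^\top\Phi_i\theta_i=-\nu\|\theta_i\|_1$. That is,

$$p_i\Lambda_i+\|\Phi_i\theta_i\|^2=-\nu\|\theta_i\|_1 .\tag{5}$$

For $i=2$, this yields $\nu\|\theta_2\|_1\le(3c_2+o(1))\epsilon\gamma\|\theta_2\|_1$. As $3c_2<c_1/2$, we must have $\theta_2=0$. For $i=1$, it now yields $-\Lambda_1\ge\nu b/p_1\ge(20-o(1))\gamma^2$. By (4), $t\ge(20/\sqrt{50}-o(1))\gamma^2$, which proves (3).

**Euclidean error.** The $(j,j')$ entry of $\Phi_1^\top\Phi_1$, for $j\ne j'$, is up to sign the $(j+j')$-th entry of $\Phi_1^\top s_1$. By (E2) and (5),

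$$\|s_1\|^2\|\theta_1\|^2\le\|\Phi_1\theta_1\|^2+3\epsilon b^2\le O(\gamma^3)+120\,b\gamma^2 .$$

Thus $\|\hat p-p_*\|^2=t^2+\|\theta_1\|^2\le10^{-4}\gamma^2$ when $c_0$ is small.

**Sampling.** The argument holds for $D=I$, which is sampling applied to the vectors $Hz_i$. Each $z_i$ has at most four nonzero entries, so $\|Hz_i\|_\infty\le2\|z_i\|/\sqrt d$. ∎

## B. Proofs of Theorem 4 for hashing and of Theorem 5

Let $k=\lceil18\gamma m\rceil$ and $\kappa=k/m$. Use $3k$ coordinates, named $i,i',i''$ for $i\le k$; any further coordinates are zero. Put

$$g_1=\frac{\sum_i(e_i+e_{i'})}{\sqrt{2k}},\qquad g_2=\frac{\sum_ie_{i''}}{\sqrt k},\qquad a=\frac{g_1+g_2}{\sqrt2},\qquad f=\frac{g_1-g_2}{\sqrt2}.$$

Let $l_i=e_i-e_{i'}$ and $V=\operatorname{span}\{l_i\}$. For $x\in\mathbb R^k$, let $q(x)=(8k)^{-1/2}\sum_ix_il_i$.

**Lemma 3.** *Suppose $\gamma^2m\to\infty$ and $m\le\gamma^{-5}$. W.h.p., $\|Ap\|$ has a unique minimizer $p^\circ=\gamma a+tf+q(x)$ on $\gamma a+\mathbb Rf+V$, and*

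$$t=(3+o(1))\gamma^2,\quad\|Ap^\circ\|=(1+o(1))\gamma,\quad\|x\|_\infty=O(\gamma),\quad\|x\|^2=O(\gamma^4m),$$

*with absolute implied constants.*

*Proof.* Note that $k\kappa\to\infty$ and $m^{-1/2}=o(\kappa)$.

*Step 1: collisions.* Form a multigraph on the buckets with edges $\{h(i),h(i')\}$. The expected number of cycles, loops included, is at most $\sum_{j\ge1}(2\kappa)^j=o(1)$. For fixed $j$, the expected number of connected sets of $j$ edges is $O(k\kappa^{j-1})$. The same bound holds for sets of $j$ coordinates $i''$ sharing a bucket. Since $k\kappa^5=O(\gamma)$, the following hold w.h.p.:

- the graph is a forest whose trees have at most five edges;
- only $o(k\kappa)$ trees have three or more edges;
- no bucket receives more than five coordinates $i''$.

Collision indicators are pairwise independent. By Chebyshev's inequality, w.h.p. there are $(2+o(1))k\kappa$ colliding pairs among the first $2k$ coordinates, and $O(k\kappa)$ in total. A two-edge tree contains exactly one collision among the first $2k$ coordinates, and a one-edge tree contains none. So there are $(2+o(1))k\kappa$ two-edge trees.

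In a forest, the vectors $Al_i$ are linearly independent. Let $R$ be the orthogonal projector onto $(AV)^\perp$, which has rank $m-k$. Put $Q(v,v')=\langle RAv,RAv'\rangle$.

*Step 2: the vector $g_1$.* On a tree with $j$ edges, the range of $R$ is spanned by a sign vector $\omega$ on its $j+1$ buckets. It satisfies $\xi_i\omega_{h(i)}=\xi_{i'}\omega_{h(i')}$ for each edge $i$; call this common value $\varsigma_i$. Normalize $\omega$ to equal 1 at the first bucket. Flipping both $\xi_i$ and $\xi_{i'}$ preserves $\omega$ and flips only $\varsigma_i$. Hence, given $h$, the $\varsigma_i$ are independent uniform signs.

The tree contributes $4(\sum_i\varsigma_i)^2/(j+1)$ to $2kQ(g_1,g_1)$. This equals $2$ when $j=1$, and has mean $4-\frac43$ when $j=2$. The total conditional variance is $O(k\kappa)$. So w.h.p. $2kQ(g_1,g_1)=2k-(\frac83+o(1))k\kappa$, that is,

$$Q(g_1,g_1)=1-(\tfrac43+o(1))\kappa .$$

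*Step 3: the vector $g_2$.* Condition on the buckets and signs of the first $2k$ coordinates. Then

$$Q(g_2,g_2)=\frac1k\sum_iR_{h(i''),h(i'')}+\frac1k\sum_{i\ne j}\xi_{i''}\xi_{j''}R_{h(i''),h(j'')}.$$

The first term has mean $1-\kappa$ and variance at most $\kappa/k=1/m$. The second has mean zero and variance at most $2\|R\|_F^2/m^2\le2/m$. Also, $Q(g_1,g_2)$ has mean zero and variance $Q(g_1,g_1)/m$. So w.h.p.

$$Q(g_2,g_2)=1-(1+o(1))\kappa,\qquad Q(g_1,g_2)=o(\kappa).$$

*Step 4: the minimizer.* We obtain $Q(a,f)=-(\frac16+o(1))\kappa$, while $Q(a,a)$ and $Q(f,f)$ are $1+o(1)$. The minimizer is therefore unique, with

$$t=-\gamma\,Q(a,f)/Q(f,f)=(3+o(1))\gamma^2$$

and $\|Ap^\circ\|=(1+o(1))\gamma$.

Given $t$, the least-squares problem for $x$ splits over the trees. Each entry of $A(\gamma a+tf)$ is $O(\gamma/\sqrt k)$. Only finitely many signed trees can occur, and each has an injective incidence matrix. Hence $|x_i|=O(\gamma)$. If neither $i$ nor $i'$ collides with another coordinate, then $x_i=0$, because $Al_i\perp A(e_i+e_{i'})$. So $x$ has $O(k\kappa)=O(\gamma^2m)$ nonzero entries. ∎

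*Proof of Theorem 4 for hashing.* Draw $N=\lceil\gamma n\rceil$ independent uniform vectors $\sigma_j\in\{\pm1\}^k$. In Section 4.2, use the vectors $q(\sigma_j)$ together with $q(e_1),\dots,q(e_k)$. All examples then have $\|z_i\|_\infty/\|z_i\|=O(k^{-1/2})$.

Condition on an $A$ satisfying Lemma 3. For small $c_0$ we have $3x\in[-1,1]^k$ and $\|3x\|^2\le\frac14\log n$. Also $k^2n^{1/4}/N=o(1)$, because $k=O(\gamma^{-4})$. Lemma 2 shows that w.h.p.

$$\sum_j\pi_j\le2,\qquad\Big\|3x-\sum_j\pi_j\sigma_j\Big\|_1\le1 .$$

Then $x\in\operatorname{conv}\{\pm\sigma_j,\pm e_i\}$, so $p^\circ\in K$ and $\hat p=p^\circ$. By averaging, some fixed choice of the $\sigma_j$ has this property w.h.p. over $A$. Lemma 3 now gives (3), the bound on $\hat\gamma$, and

$$\|\hat p-p_*\|^2=t^2+\frac{\|x\|^2}{4k}=O(\gamma^3).\qquad∎$$

*Proof of Theorem 5.* Take the $n=2^{k+1}$ examples $\gamma a+\varsigma f/2+q(\sigma)$, with $\varsigma=\pm1$ and $\sigma\in\{\pm1\}^k$. Their margin is $\gamma$. For small $c$, Lemma 3 gives $\|x\|\le1/2$.

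Let $\sigma$ be uniform. The compact convex set $\{\mathbb E\,\psi(\sigma)\sigma:\psi\text{ odd},\ |\psi|\le1\}$ has support function $v\mapsto\mathbb E|\sigma^\top v|$, which is at least $\|v\|/2$ by Khintchine's inequality. So $x=\mathbb E\,\psi(\sigma)\sigma$ for some such $\psi$. The weights $(1+2t\varsigma)(1+\psi(\sigma))/n$ lie in $\Delta_n$, represent $p^\circ$, and are at most $3/n$. Since $3\lambda\le\hat\gamma^2$, Lemma 1 applies with $\hat p=p^\circ$.

An example with $\varsigma=-1$ has inner product $\gamma^2-t/2+\sigma^\top x/(4k)$ with $p^\circ$. The first two terms sum to $-(\frac12+o(1))\gamma^2$. The last has mean square $O(\gamma^2/m)=o(\gamma^4)$ over $\sigma$. So all but a fraction $o(1)$ of these examples are misclassified. ∎

## C. Proofs of Theorems 3 and 6

*Proof of Theorem 3.* By bilinearity, the hypothesis extends to all pairs of points of $K$. Optimality of $\hat p$ gives

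$$z_i^\top\hat p\ge\langle Az_i,A\hat p\rangle-\epsilon\ge\|A\hat p\|^2-\epsilon\ge\|\hat p\|^2-2\epsilon .$$

Divide by $\|\hat p\|\ge\gamma$. ∎

*Proof of Theorem 6.* Let $\alpha_\mu$ solve (2) with $A=I$, and put $p_\mu=Z\alpha_\mu$. The entropy lies in $[0,\log n]$, so $\|p_\mu\|^2\le\gamma^2+2\mu\log n\le4\gamma^2$.

Let $G=Z^\top Z$, $\hat G=Z^\top A^\top AZ$ and $E=\hat G-G$. Apply Assumption A and polarization to the fixed vectors $z_1,\dots,z_n,p_\mu/\|p_\mu\|$. With probability $1-\delta$,

$$\max_{i,j}|E_{ij}|\le\epsilon,\qquad\|E\alpha_\mu\|_\infty\le2\epsilon\gamma .$$

Both minimizers have positive entries, so $\hat G\hat\alpha+\mu\log\hat\alpha$ and $G\alpha_\mu+\mu\log\alpha_\mu$ are multiples of $\mathbf 1$. Subtract them and take the inner product with $v=\hat\alpha-\alpha_\mu$:

$$v^\top\hat Gv+v^\top E\alpha_\mu+\mu\,v^\top(\log\hat\alpha-\log\alpha_\mu)=0 .$$

The first term is nonnegative, and the last is at least $\mu\|v\|_1^2$ by Pinsker's inequality. Hence $\|v\|_1\le2\epsilon\gamma/\mu$, and

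$$\|E\hat\alpha\|_\infty\le\|E\alpha_\mu\|_\infty+\epsilon\|v\|_1\le\zeta:=2\epsilon\gamma(1+\epsilon/\mu).$$

Write $\hat G\hat\alpha+\mu\log\hat\alpha=\nu\mathbf 1$. Then $(\hat G\hat\alpha)_i\ge\nu\ge\hat\alpha^\top\hat G\hat\alpha-\mu\log n$. Replacing $\hat G$ by $G$ at both ends gives

$$z_i^\top Z\hat\alpha\ge\|Z\hat\alpha\|^2-\mu\log n-2\zeta .$$

Divide by $\|Z\hat\alpha\|\ge\gamma$. ∎

## D. Proof of Theorem 7

Let $k=\lfloor10^{-4}\gamma^{-2}\rfloor$ and $\kappa=k/m$, so that $5\gamma\le\kappa\le10^{-4}$. Fix orthonormal vectors $a,f,e_1,\dots,e_k$, and identify $\mathbb R^k$ with the span of the $e_j$.

**The reduction.** Let $A=\Gamma B$ with $B=I+(a+\varsigma f)g^\top$. Here $\Gamma$ is a Gaussian projection, $\varsigma$ is a uniform sign, and $g\sim N(0,I_k/m)$, all independent. For fixed $x$, with probability $1-\delta$,

$$\|Bx-x\|=\sqrt2\,|g^\top x|\le2\|x\|\sqrt{\log(2/\delta)/m}.$$

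Together with the JL bound for $\Gamma$, this gives Assumption A at the stated rate.

**The data.** For $u,v\in\mathbb R^k$, put $q_j=e_j+u_ja+v_jf$. Let $Z(u,v)$ consist of the $2k+2$ points $\gamma a\pm f/2$ and $\gamma a\pm q_j/2$. Then

$$BZ(u,v)=Z(u+g,\ v+\varsigma g).$$

Call $(u,v)$ *valid* if $\|u\|^2\le3$ and $\|u\|_\infty,\|v\|_\infty\le1/2$. Valid data lie in the unit ball. They have margin at least $\gamma/2$, because $a-\sum_ju_je_j$ has norm at most 2 and inner product $\gamma$ with every point.

**A coupling.** Take independent $\hat u,\hat v\sim N(0,I_k/k)$ and $\zeta\sim N(0,I_k)$. Define

$$g^\pm=\kappa(\hat u\pm\hat v)+\sqrt{\frac{1-2\kappa}m}\,\zeta,\qquad u^\pm=\hat u-g^\pm,\qquad v^\pm=\hat v\mp g^\pm .$$

For either sign, the coordinates of $g^\pm$ are independent with variance $2\kappa^2/k+(1-2\kappa)/m=1/m$. Their covariances with the coordinates of $u^\pm$ and $v^\pm$ vanish, because $\kappa/k=1/m$. By joint Gaussianity, $g^\pm$ is independent of $(u^\pm,v^\pm)$.

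Each sign thus describes a random data set and an independent reduction, distributed as $A$ given $\varsigma=\pm1$. In both cases the rule receives $\Gamma Z(\hat u,\hat v)$. Using the same internal randomness, it returns the same weights. The two models are therefore

$$w^\pm=sa+tf+\sum_j\theta_jq_j^\pm,$$

with common coefficients $(s,t,\theta)$ that are independent of $\zeta$.

With probability at least $0.95-o(1)$, both data sets are valid and

$$\big|\|\hat u\|-1\big|\le0.001,\qquad\|g^\pm\|\le0.011,\qquad\|v^\pm\|\le2,\qquad|\zeta^\top\theta|\le2\|\theta\| .$$

We show that on this event the two models cannot both separate their data.

**The contradiction.** Fix a sign and suppress it. Put $w_a=a^\top w$ and $w_f=f^\top w=t+v^\top\theta$. Separation means

$$|w_f|<2\gamma w_a,\qquad|\theta_j+u_jw_a+v_jw_f|<2\gamma w_a\quad\text{for all }j.$$

Hence $w_a>0$ and

$$\|\theta/w_a+\hat u\|\le2\gamma(\sqrt k+\|v\|)+\|g\|\le0.04 .$$

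It follows that $0.95w_a\le\|\theta\|\le1.05w_a$ and $\hat u^\top\theta\le-0.95w_a$. In particular,

$$\theta\ne0,\qquad\hat u^\top\theta\le-0.9\|\theta\|,\qquad|w_f|\le2.2\gamma\|\theta\|.$$

If both models separate their data, then $w_f^+-w_f^-\le4.4\gamma\|\theta\|$. On the other hand, since $m^{-1/2}\le\gamma$,

$$w_f^+-w_f^-=-2\kappa\,\hat u^\top\theta-2\sqrt{\frac{1-2\kappa}m}\,\zeta^\top\theta\ge(1.8\kappa-4\gamma)\|\theta\|\ge5\gamma\|\theta\| .$$

This is a contradiction.

So for one of the signs, the data are valid and the rule fails with probability at least $0.4$. For that sign the data are independent of the reduction. Some fixed valid data set therefore has failure probability at least $0.4$ conditionally on that value of $\varsigma$, and at least $1/5$ unconditionally. ∎
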